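# Goodness-of-fit tests for max-stable random fields without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a max-stable model can be tested from one realization on a growing lattice, with power tending to one against every other stationary max-stable field. The models considered have an arbitrary ergodic part and a non-ergodic part generated by a weakly mixing spectral field, subject to mild moment and support conditions. To each model we attach a rank, the dimension of a space of log-distribution functions. We prove that a consistent test exists if and only if the rank is $0$, $1$ or $\infty$. For every other rank, different max-stable laws come arbitrarily close to the model in total variation on the whole lattice. The test has the prescribed level at every sample size and needs no mixing rate. It extends to parametric families, including the Brown–Resnick model and the non-ergodic Schlather, extremal-$t$ and geometric Gaussian models.

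## 1. Introduction

Max-stable random fields are the standard models for spatial maxima; see Davison et al. (2012). Niu et al. (2025) considered the problem of checking such a model when a single realization is observed on a large lattice. Building on Mikosch and Zhao (2015) and Damek et al. (2023), they proposed a statistic based on the extremal integrated periodogram and studied its null distribution.

Two questions remain. The first is power: the spectral approach targets the extremogram, and different max-stable fields can have the same extremogram (Strokorb et al., 2015). The second is scope: the theory assumes strong mixing, whereas the model of Schlather (2002), the extremal-$t$ model (Opitz, 2013) and the geometric Gaussian model are not even ergodic. We therefore ask which max-stable models can be validated from one realization by any method.

Let $\mathcal S$ be the set of laws of stationary max-stable fields $(X_t)_{t\in\mathbb Z^d}$ with unit Fréchet margins. The field is observed on $\Lambda_n=\{1,\dots,n\}^d$. For a model $\mathcal P_0\subset\mathcal S$, the hypotheses are

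- $H_0$: the law of $X$ belongs to $\mathcal P_0$;
- $H_1$: the law of $X$ belongs to $\mathcal S\setminus\mathcal P_0$.

A sequence of tests is *consistent* if its power tends to one at every law in $\mathcal S\setminus\mathcal P_0$. No further condition is placed on the alternative.

Without ergodicity, spatial averages have random limits. Even an infinite realization reveals only one ergodic component of its law, and two different laws may produce the same components. We show that this is governed by a single number, the *rank* of the model. A model of rank $0$, $1$ or $\infty$ can be tested consistently, and in particular it is singular with respect to every other law in $\mathcal S$. A model of any other rank cannot be tested consistently. Ergodic fields have rank $0$, the logistic model has rank $1$, and the three non-ergodic models named above have infinite rank.

The main case is infinite rank. Suppose another max-stable law produces components of the null model with positive probability. We prove that each of its spectral functions then has the statistics of a cluster of rescaled spectral functions of the null model. Clusters with more than one member inflate the fluctuations of a certain counting process, which rules them out.

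The ergodic theory of max-stable fields is developed in Kabluchko (2009), Wang et al. (2013) and Dombry and Kabluchko (2017). For exchangeable sequences, the series formula for the ergodic components appears in Mai (2020), building on Kopp and Molchanov (2018). Tests based on a distance between empirical and hypothesized laws are known for *ergodic* processes; see Nobel (2006), Ryabko and Ryabko (2010) and Ryabko (2012). Our statistic is of that type, and its consistency for an ergodic null against ergodic alternatives is essentially known. The new results are the separation of the ergodic components of different max-stable laws and the classification by rank.

Section 2 describes the test. Section 3 states the classification, Section 4 treats parametric families, and Section 5 gives examples. All proofs are in the appendices.

## 2. Methodology: the goodness-of-fit test

### 2.1 Ergodic components of a max-stable random field

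Let $\mathcal A$ be the set of non-zero, finitely supported functions $a:\mathbb Z^d\to[0,\infty)$, and let $e_t\in\mathcal A$ be the indicator of the site $t$. For a non-negative path $z$, put $\langle a,z\rangle=\max_t a_tz_t$ and write $\tau_tz$ for its shift by $t$.

A law $H$ on $[0,\infty)^{\mathbb Z^d}$ is determined by its *log-distribution function*
$$L_H(a)=-\log H\{z:\langle a,z\rangle\le1\},\qquad a\in\mathcal A,$$
and we often identify the two. Taking the maximum of independent fields adds their log-distribution functions. Dividing a field by $u>0$ applies the dilation $D_uL(a)=L(a/u)$.

Every law in $\mathcal S$ has a representation
$$X=Y\vee\max_{i\ge1}\Gamma_i^{-1}W^{(i)} \tag{1}$$
with the following independent ingredients:

- $Y$ is zero or a weakly mixing stationary max-stable field with $1$-Fréchet margins;
- $\Gamma=(\Gamma_i)$ is the increasing sequence of points of a unit rate Poisson process on $(0,\infty)$;
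- the $W^{(i)}$ are copies of a non-negative stationary field $W$ with finite mean, the *spectral field*.

This is the null/positive decomposition. Ergodic fields are those for which one can take $W=0$. See Wang et al. (2013) and Dombry and Kabluchko (2017, Theorem 1 and Section 4).

Let $V$ and $g$ be the log-distribution functions of $Y$ and $W$. Then $rD_rV=V$ for all $r>0$, and $V(e_0)+\mathbb EW_0=1$. For a measure $\pi$ on $(0,\infty)$, write
$$g*\pi=\int D_xg\,\pi(dx).$$
We identify a sequence $\gamma=(\gamma_i)$ with its counting measure. Given $\Gamma=\gamma$, the field (1) has the law $H_\gamma$ with
$$L_{H_\gamma}=V+g*\gamma. \tag{2}$$
If $W$ is weakly mixing, these laws are the ergodic components of $X$.

### 2.2 Test statistic and the test procedure

Let $\mathcal G_0$ be the set of sequences $0<\gamma_1<\gamma_2<\cdots$ such that
$$\frac{\gamma_i}{i}\to1,\qquad \frac1N\sum_{j=1}^N\cos\frac{\gamma(0,2^j]-2^j}{2^{j/2}}\to e^{-1/2}. \tag{3}$$
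The second condition is an instance of the almost sure central limit theorem (Brosamler, 1988). We put $\mathcal G=\mathcal G_0$, except in one exceptional case, described in Appendix A.3, where two further conditions are imposed. In all cases $\mathbb P(\Gamma\in\mathcal G)=1$.

With the metric $\sup_i|\log(\gamma_i/\gamma_i')|$, the set $\mathcal G$ is isometric to a Borel subset of the separable Banach space $c_0$. Given a level $\alpha\in(0,1)$, we can therefore fix a compact set $K\subset\mathcal G$ with $\mathbb P(\Gamma\notin K)\le\alpha/2$. Let $\mathcal K$ be the set of all components $H_\gamma$, $\gamma\in K$, of all laws in $\mathcal P_0$.

Enumerate the rational-valued elements of $\mathcal A$ as $a_1,a_2,\dots$, and put $\varphi_k(z)=\exp(-\langle a_k,z\rangle)$. Let $\widehat\varphi_{k,n}$ be the average of $\varphi_k(\tau_tX)$ over those $t$ for which it involves only observations in $\Lambda_n$. An empty average is zero. The test statistic and the critical value are
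$$T_n=\inf_{H\in\mathcal K}\sum_{k\ge1}2^{-k}\Big|\widehat\varphi_{k,n}-\int\varphi_k\,dH\Big|,\qquad c_n(\alpha)=\inf\Big\{c\ge0:\sup_{P\in\mathcal P_0}P(T_n>c)\le\alpha\Big\}.$$
We reject $H_0$ if $T_n>c_n(\alpha)$.

## 3. Asymptotic properties of the test

### 3.1 Conditions on the spectral field

In this section $\mathcal P_0=\{P\}$.

**Assumption 1.** The law $P\in\mathcal S$ has a representation (1) in which

(a) $W$ is weakly mixing, the case $W=0$ being allowed;

(b) $\mathbb EW_0^p<\infty$ for some $p>1$;

(c) $\mathbb P(\max_{t\in A}W_t\le r)>0$ for every finite $A\subset\mathbb Z^d$ and every $r>0$.

By (c), $g$ is finite. By (b), $g(a/r)=O(r^{-p})$ as $r\to\infty$.

**Definition 1.** The *rank* of $P$ is the dimension of the linear span of the functions $D_ug$, $u>0$.

The rank is that of the kernel $(u,a)\mapsto g(a/u)$. It therefore also equals the dimension of the span of the functions $u\mapsto g(a/u)$, $a\in\mathcal A$.

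### 3.2 Classification of the testable models

**Theorem 1.** *Let $P$ satisfy Assumption 1 and have rank $m$.*

*(a) Suppose $m\in\{0,1,\infty\}$. Then $P(T_n>c_n(\alpha))\le\alpha$ for all $n$, and for every $Q\in\mathcal S\setminus\{P\}$,*
$$Q\big(T_n>c_n(\alpha)\text{ for all large }n\big)=1.$$
*In particular, $P$ is singular with respect to every other law in $\mathcal S$.*

*(b) Suppose $2\le m<\infty$. Then there are laws $Q_j\ne P$ satisfying Assumption 1 that converge to $P$ in total variation on $[0,\infty)^{\mathbb Z^d}$.*

*Hence, for any $\alpha\in(0,1)$, a consistent test of asymptotic level $\alpha$ exists if and only if $m\in\{0,1,\infty\}$.*

The singularity in (a) follows by letting $\alpha\downarrow0$. The last assertion holds because the power of a test at $Q_j$ exceeds its size by at most the total variation distance.

**Remark 1.** The max-stability of the alternatives is essential. A non-ergodic $P$ is a mixture of the ergodic laws $H_\gamma$, so no test of level $\alpha<1$ is consistent against all stationary ergodic fields.

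**Remark 2.** When Assumption 1(c) fails, one part of a field can hide another. Take $Y=0$ and $W\equiv1$, so that $X$ is constant in space. Let $X'$ be an independent field (1) with $Y=0$ and with $W_t$ i.i.d. uniform on $[0,2]$. Its paths are bounded, so $(1-\varepsilon)X\vee\varepsilon X'$ equals $(1-\varepsilon)X$ with probability tending to one as $\varepsilon\downarrow0$. These laws differ from the law of $X$ and converge to it in total variation.

**Remark 3.** Theorem 1 concerns the existence of consistent tests. It gives no rate for the power, and we make no claim about the efficiency or the computational cost of $T_n$.

## 4. Parametric null hypotheses

Now let $\mathcal P_0=\{P_\theta:\theta\in\Theta\}$, with ingredients $Y_\theta,W_\theta,V_\theta,g_\theta$. Define
$$\Psi_\theta(a)=\int_0^\infty g_\theta(a/r)\,dr\in[0,\infty].$$

**Assumption 2.** The space $\Theta$ is compact metric, each $P_\theta$ satisfies Assumption 1, and

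(a) the laws of $Y_\theta$ and $W_\theta$ are weakly continuous in $\theta$, and $\sup_\theta\mathbb EW_{\theta,0}^p<\infty$ for some $p>1$;

(b) $\Psi_\theta(e_0)<\infty$ for every $\theta$;

(c) the map $\theta\mapsto(V_\theta,\Psi_\theta)$ is one-to-one.

By Lemma 3(a) below, each $P_\theta$ then has rank $0$ or $\infty$, and $\mathcal G=\mathcal G_0$ for all $\theta$.

**Theorem 2.** *Under Assumption 2, $\sup_\theta P_\theta(T_n>c_n(\alpha))\le\alpha$ for all $n$. Under every $Q\in\mathcal S\setminus\mathcal P_0$, the test almost surely rejects for all large $n$.*

## 5. Examples of max-stable random fields

Let $G$ be a stationary standard Gaussian field that has a spectral density, and let $\varrho$ be its correlation function. Take $Y=0$.

- The *extremal-$t$ field* has $W=c_\nu\max(G,0)^\nu$, where $\nu>0$ and $c_\nu$ makes the mean one. Schlather's model is the case $\nu=1$.
- The *geometric Gaussian field* has $W=\exp(\nu G-\nu^2/2)$ with $\nu>0$.

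**Proposition 1.** *Let $\Theta$ be compact metric. Assumption 2 holds for*

*(a) every family of ergodic laws in $\mathcal S$ for which $\theta\mapsto P_\theta$ is weakly continuous and one-to-one;*

*(b) every family of extremal-$t$ fields, and every family of geometric Gaussian fields, for which $\theta\mapsto(\nu,(\varrho(h))_h)$ is coordinatewise continuous and one-to-one.*

Part (a) includes max-moving averages and Brown–Resnick fields whose variogram tends to infinity, however slowly.

Every finite rank occurs. Take $Y=0$ and $W_t$ i.i.d. with mean one and
$$\mathbb P(W_0\le r)=\exp\big(-b_1r^{-s_1}-\dots-b_mr^{-s_m}\big),\qquad b_k>0,\quad 1<s_1<\dots<s_m.$$
Assumption 1 holds and the rank is $m$. For $m=1$ this is the symmetric logistic model, which can be tested consistently. For $m\ge2$ no consistent test exists.

## Appendix A. Preliminaries

### A.1 Ergodic theory and the critical value

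We use three standard facts. For weak mixing of $\mathbb Z^d$-actions, see Bergelson and Gorodnik (2004).

**(E1)** For a stationary field $Z$, the measures $n^{-d}\sum_{t\in\Lambda_n}\delta_{\tau_tZ}$ converge weakly, almost surely, to an ergodic law $H^Z$. Given $H^Z$, the field $Z$ has law $H^Z$. We write $L^Z$ for the log-distribution function of $H^Z$.

**(E2)** Countably many independent weakly mixing fields are jointly weakly mixing. A weakly mixing field and an independent ergodic field are jointly ergodic. Both properties pass to pointwise maxima.

**(E3)** A stationary law $H$ with finite $L_H$ is weakly mixing if and only if, for all $a,b\in\mathcal A$,
$$L_H(a\vee\tau_tb)\to L_H(a)+L_H(b)$$
as $t\to\infty$ outside a set of density zero. This is because the events $\{\langle a,z\rangle\le1\}$ form a generating $\pi$-system. In particular, a stationary law is weakly mixing if its log-distribution function is the difference of the finite log-distribution functions of two weakly mixing laws.

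**Lemma 1.** *We have $\mathbb P(\Gamma\in\mathcal G_0)=1$. In the settings of Theorems 1 and 2, $\mathcal K$ is a weakly compact set of weakly mixing laws with finite log-distribution functions, and the test has level $\alpha$ for every $n$. Under any stationary law, the test rejects for all large $n$, almost surely on $\{H^X\notin\mathcal K\}$.*

*Proof.* The first condition in (3) is the strong law of large numbers. Put $\xi_j=2^{-j/2}(\Gamma(0,2^j]-2^j)$. For $k>j$, the variable $\xi_k-2^{-(k-j)/2}\xi_j$ is independent of $\xi_j$, so
$$|\operatorname{cov}(\cos\xi_j,\cos\xi_k)|\le2\cdot2^{-(k-j)/2}.$$
The averages in (3) thus have variance $O(1/N)$, and their means tend to $e^{-1/2}$. They converge almost surely along the squares, and hence along all $N$ because the terms are bounded.

Weak mixing of $H_\gamma$ follows from (E2), and finiteness from $g(a/r)=O(r^{-p})$. If the maximum in (1) is restricted to $i\le k$, the conditional law is continuous in $(\theta,\gamma)$. At any given site, the omitted part exceeds $\varepsilon$ with probability at most $C\varepsilon^{-p}\sum_{i>k}i^{-p}$, uniformly on $\Theta\times K$. So $\mathcal K$ is a continuous image of a compact set.

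The level is at most $\alpha$ by right continuity of $c\mapsto P(T_n>c)$. We show next that $c_n(\alpha)\to0$. Fix $k$ and put
$$\varepsilon_l(H)=\int\Big|l^{-d}\sum_{t\in\Lambda_l}\varphi_k(\tau_tz)-\int\varphi_k\,dH\Big|\,H(dz).$$
This is continuous in $H$, and tends to zero as $l\to\infty$ when $H$ is ergodic. Tiling by cubes of side $l$ gives
$$\mathbb E_H\Big|\widehat\varphi_{k,n}-\int\varphi_k\,dH\Big|\le\varepsilon_l(H)+O(l/n),$$
uniformly in $H$. For each $\delta>0$, finitely many of the open sets $\{\varepsilon_l<\delta\}$ cover $\mathcal K$. The left side therefore tends to zero uniformly on $\mathcal K$. Conditioning on $\Gamma$ gives $\sup_{P\in\mathcal P_0}P(T_n>c)\le\alpha/2+o(1)$ for every $c>0$. Thus $c_n(\alpha)\to0$.

By (E1), $T_n$ converges almost surely to
$$\min_{H\in\mathcal K}\sum_k2^{-k}\Big|\int\varphi_k\,dH^X-\int\varphi_k\,dH\Big|.$$
The integrals of the $\varphi_k$ determine a law, by uniqueness of Laplace transforms. So this limit is positive when $H^X\notin\mathcal K$. ∎

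### A.2 Adding one point to the alternative

Let $Q\in\mathcal S$ be arbitrary, and write its representation as
$$X=\widetilde Y\vee\max_i\Gamma_i^{-1}\widetilde W^{(i)}.$$
Let $\widetilde V$ be the log-distribution function of $\widetilde Y$, and let $\mu$ be the law of $\widetilde W$, which need not be ergodic. Write $\eta=\sum_i\delta_{(\Gamma_i,\widetilde W^{(i)})}$. Let $\mathcal F_T$ be generated by $\widetilde Y$ and the points of $\eta$ with $\Gamma_i\le T$.

We use Mecke's formula (Last and Penrose, 2017, Chapter 4): for measurable $\phi\ge0$,
$$\mathbb E\sum_{x\in\eta}\phi(x,\eta)=\iint\mathbb E\,\phi\big((u,w),\eta+\delta_{(u,w)}\big)\,du\,\mu(dw).$$

**Lemma 2.** *Let $\mathcal K$ be as in Lemma 1, and suppose that $E=\{H^X\in\mathcal K\}$ has positive probability.*

*(a) For $\mu$-almost every $w$,*
$$\int_0^\infty\mathbb P\big(L^X\in\mathcal K,\ L^X+D_uL^w\in\mathcal K\big)\,du>0.$$

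*(b) Almost surely $L^X=\widetilde V+\Sigma$, where $\Sigma=\sum_iD_{\Gamma_i}L^{\widetilde W^{(i)}}$.*

*(c) For every $a\in\mathcal A$, in probability,*
$$rD_r\Sigma(a)\to0\quad(r\to\infty),\qquad k^{-1}D_{1/k}\Sigma(a)\to\mathbb E\Sigma(a)\in[0,\infty]\quad(k\to\infty,\ k\in\mathbb N).$$

*Proof.* (a) Let $W'\sim\mu$ be independent of $X$, and condition on $H^X$ and $H^{W'}$. By (E1) and (E2), for every $u>0$,
$$L^{X\vee W'/u}=L^X+D_uL^{W'}\quad\text{almost surely on }E. \tag{4}$$

Let $B$ be the set of $w$ for which the integral in (a) vanishes, and suppose $\mu(B)>0$. Add to $\eta$ one independent point, drawn from the normalized restriction of $du\,\mu(dw)$ to $(T,2T]\times B$. By Mecke's formula, the law of the enlarged process has density
$$\frac{\eta((T,2T]\times B)}{T\mu(B)}$$
with respect to the law of $\eta$. This density tends to one in $L^1$ as $T\to\infty$.

Choose $E_T\in\mathcal F_T$ with $\mathbb P(E\,\triangle\,E_T)\to0$. The added point does not affect $E_T$. So the probability that $E$ holds before the addition and fails after it is at most $2\mathbb P(E\,\triangle\,E_T)+o(1)$. The probability that $E$ holds both before and after therefore tends to $\mathbb P(E)>0$. By (4), this contradicts the definition of $B$.

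(b) By (a) and (E3), $H^w$ is weakly mixing for $\mu$-almost every $w$. Condition on all the pairs $(\Gamma_i,H^{\widetilde W^{(i)}})$. Then $X$ is a maximum of independent weakly mixing fields. It is thus ergodic, with log-distribution function $\widetilde V+\Sigma$.

(c) We have
$$1-e^{-D_r\Sigma(a)}\le\sum_iH^{\widetilde W^{(i)}}\{z:\langle a,z\rangle>\Gamma_ir\}.$$
After multiplication by $r$, the terms with $\Gamma_i>\varepsilon$ have total mean $\int_{\varepsilon r}^\infty\mathbb P(\langle a,\widetilde W\rangle>y)\,dy$, which tends to zero. Since $\mathbb P(\Gamma_1\le\varepsilon)\le\varepsilon$, the first limit follows.

The points $\Gamma_i/k$ form a Poisson process of rate $k$. Hence $D_{1/k}\Sigma(a)$ is distributed as a sum of $k$ independent copies of $\Sigma(a)\ge0$, and the second limit is the law of large numbers. ∎

### A.3 Inverting the map $\pi\mapsto g*\pi$

Let Assumption 1 hold. Let $\mathcal N$ be the group of integer-valued signed measures $\pi$ on $(0,\infty)$ with $\int x^{-s}|\pi|(dx)<\infty$ for all $s>1$. Write $u\pi$ for the image of $\pi$ under $x\mapsto ux$, and put
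$$\widehat\pi(s)=\int x^{-s}\pi(dx),\qquad\operatorname{Re}s>1.$$

A non-zero $\pi\in\mathcal N$ has a smallest atom, so $\widehat\pi$ is a non-zero analytic function. The series $g*\pi$ converges absolutely, and
$$D_u(g*\pi)=g*(u\pi),\qquad D_r(g*\pi)(a)=O(r^{-p})\quad(r\to\infty). \tag{5}$$

We call $g$ *regular* if $\pi\mapsto g*\pi$ is one-to-one on $\mathcal N$. We call $g$ *exceptional* if it has infinite rank and is not regular. For example, i.i.d. $W_t$ with $-\log\mathbb P(W_0\le r)$ proportional to $4^{-\lfloor\log_2r\rfloor}$ give an exceptional $g$, since $g=4D_2g$.

**Lemma 3.** *(a) If $0<\int_0^\infty g(e_0/r)\,dr<\infty$, then $g$ is regular and has infinite rank.*

*(b) If $g$ is exceptional, there are numbers $s_k=\sigma_k+\mathrm i\omega_k$ with $\sigma_k\ge p$, $\sigma_k\to\sigma<\infty$ and $\omega_{k+1}\ge\omega_k+1$, such that $\widehat\pi(s_k)=0$ for all $k$ whenever $\pi\in\mathcal N$ and $g*\pi=0$.*

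*Proof.* (a) For $1<s<p$,
$$\int_0^\infty(g*\pi)(e_0/r)\,r^{s-1}dr=\widehat\pi(s)\int_0^\infty g(e_0/r)\,r^{s-1}dr,$$
and the last integral is finite and positive. So $g*\pi=0$ implies $\pi=0$. The same argument applies to finitely supported real measures, so the dilates of $g$ are linearly independent.

(b) We use the Carleman transform, as in the theory of mean-periodic functions (Kahane, 1959). Fix $a\in\mathcal A$ and $q\in(1,p)$, and put
$$h(r)=g(a/r),\qquad M_a(s)=\int_1^\infty h(r)r^{s-1}dr.$$
The function $M_a$ is analytic for $\operatorname{Re}s<p$ and bounded for $\operatorname{Re}s\le q$.

Let $\pi\ne0$ satisfy $g*\pi=0$. After a dilation, which does not change the zeros of $\widehat\pi$, its smallest atom is at $1$. Integrate the identity $\int h(xr)\pi(dx)=0$ against $r^{s-1}dr$ over $(1,\infty)$. This gives
$$\widehat\pi(s)M_a(s)=\int\Big(\int_1^x(y/x)^s\,h(y)\frac{dy}{y}\Big)\pi(dx),\qquad 1<\operatorname{Re}s<p. \tag{6}$$
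The right side is analytic for $\operatorname{Re}s>1$. For $\operatorname{Re}s\ge q$ it is bounded by $M_a(q)\int x^{-q}|\pi|(dx)$. Hence $M_a$ extends meromorphically to $\mathbb C$. Each of its poles is a zero, of at least the same order, of every such $\widehat\pi$.

Fix one such measure $\pi_0$. There is $q'>p$ with $|\widehat\pi_0(s)|\ge1/2$ for $\operatorname{Re}s\ge q'$. Let $S$ be the set of all poles of all the $M_a$. It lies in $p\le\operatorname{Re}s<q'$, has no finite accumulation point, and is symmetric under conjugation. If $S$ is infinite, the required sequence can be extracted from it.

It remains to show that a finite $S$ forces finite rank. Let $R_a$ be the sum of the principal parts of $M_a$. The entire function $M_a-R_a$ is bounded outside the strip $q<\operatorname{Re}s<q'$.

Choose a horizontal segment across the closed strip on which $\widehat\pi_0$ has no zero. By Dirichlet's theorem on simultaneous approximation, there are $y_n\to\infty$ with $\widehat\pi_0(s\pm\mathrm iy_n)\to\widehat\pi_0(s)$ uniformly for $\operatorname{Re}s\ge q$. By (6), $M_a-R_a$ is uniformly bounded on the translates of the segment by $\pm\mathrm iy_n$, for large $n$. The maximum principle shows that it is bounded in the strip as well. It is therefore constant, and letting $s\to-\infty$ shows that the constant is zero.

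Thus $M_a=R_a$. By uniqueness of Laplace transforms and right continuity, $h$ agrees on $(1,\infty)$ with an element of
$$\operatorname{span}\{r^{-s}\log^jr:\ s\in S,\ 0\le j<\text{order of the zero of }\widehat\pi_0\text{ at }s\}.$$
This space is finite-dimensional, invariant under dilations, and independent of $a$. Applying the conclusion to all multiples of $a$ extends the agreement to $(0,\infty)$. So the rank is finite. ∎

We now define $\mathcal G$ in the exceptional case. Write $\operatorname{av}_Nb_k=N^{-1}\sum_{k\le N}b_k$. For every bounded complex sequence $(b_k)$,
$$\operatorname{av}_N\big(b_kx^{\mathrm i\omega_k}\big)\to0\quad\text{for Lebesgue-almost every }x>0. \tag{7}$$
This is the argument of Weyl (1916). If $\log x$ is standard normal, the mean square of the average is $O(1/N)$. So it converges along the squares, and then along all $N$.

Let $\beta_1<\beta_2<\cdots$ be the positive zeros of the Bessel function $J_0$, so that $J_0(\rho)=\prod_l(1-\rho^2/\beta_l^2)$. Let $\mathcal G$ consist of the $\gamma\in\mathcal G_0$ such that

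**(G1)** the points $(\gamma_i^{-\mathrm i\omega_k})_{i\ge1}$, $k=1,2,\dots$, are equidistributed in the infinite-dimensional torus;

**(G2)** the numbers $\beta_l\gamma_i^\sigma$, $l,i\ge1$, are all distinct.

Every non-trivial finite product of integer powers of the $\Gamma_i$ has a density. Hence (G2) holds almost surely for $\Gamma$, and so does (G1), by (7) and Weyl's criterion.

**Lemma 4.** *Let $g$ have infinite rank. Then $\gamma\mapsto g*\gamma$ is one-to-one on $\mathcal G$. Moreover, let $f\in g*\mathcal N$. Suppose that, for some function $L$ and all $u$ in a set $U$ of positive Lebesgue measure,*
$$L+D_uf=g*\gamma(u)\quad\text{with }\gamma(u)\in\mathcal G.$$
*Then there are non-negative $\pi',\pi_f\in\mathcal N$ such that*
$$f=g*\pi_f,\qquad\gamma(u)=\pi'+u\pi_f\quad\text{for almost every }u\in U.$$
*The measure $\pi_f$ depends on $f$ only, and not on $L$ or $U$.*

*Proof.* Note that $L\in g*\mathcal N$. If $g$ is regular, write $L=g*\pi'$ and $f=g*\pi_f$. Then $\gamma(u)=\pi'+u\pi_f$. For all but countably many $u$ the two terms have disjoint supports, so both are non-negative.

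For exceptional $g$, the proof has three parts.

**Part 1: Bessel products.** By Lemma 3(b), $\lambda_k(g*\pi)=\widehat\pi(s_k)$ is well defined on $g*\mathcal N$. It is additive and bounded in $k$, and $\lambda_k(D_uf)=u^{-s_k}\lambda_k(f)$.

Let $\chi,\chi_1,\chi_2,\dots$ be independent and uniform on the unit circle. For complex $z,z'$,
$$\mathbb EJ_0(|z+\chi z'|)=J_0(|z|)J_0(|z'|). \tag{8}$$
Let $\gamma\in\mathcal G$. The series $\lambda_k(g*\gamma)=\sum_i\gamma_i^{-s_k}$ converges uniformly in $k$. By (G1), its empirical distribution over $k\le N$ converges to the law of $\sum_i\gamma_i^{-\sigma}\chi_i$, jointly with the phases. Therefore
$$\operatorname{av}_NJ_0\big(\rho|\lambda_k(g*\gamma)|\big)\to\mathcal J_\gamma(\rho):=\prod_iJ_0(\rho\gamma_i^{-\sigma}), \tag{9}$$
$$\operatorname{av}_N\big(x^{\mathrm i\omega_k}\lambda_k(g*\gamma)\big)\to x^{-\sigma}\ne0\qquad\text{for every atom }x\text{ of }\gamma. \tag{10}$$
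Such products are classical in the value distribution of Dirichlet series (Jessen and Wintner, 1935).

For any non-negative $\pi\in\mathcal N$, the product $\mathcal J_\pi$ determines $\pi$. Its smallest positive zero gives the smallest atom; one divides by the corresponding factor and repeats. So (9) proves injectivity on $\mathcal G$.

**Part 2: location of the zeros.** Fix a subsequence of $N$, depending only on $f$, along which the empirical distribution of $\lambda_k(f)$ converges. Refine it so that the empirical distribution of $(\lambda_k(L),\lambda_k(f))$ converges to the law of a bounded pair $(R_1,R_2)$. Define the entire function
$$F(\rho,\rho')=\mathbb E\big[J_0(\rho|R_1|)\,J_0(\rho'|R_2|)\big].$$
Then $F(0,\cdot)$ depends only on $f$.

Apply (7) with $x$ a non-zero integer power of $u$, and with $b_k$ a monomial in $\lambda_k(L)$, $\lambda_k(f)$ and their conjugates. For almost every $u$, the empirical distribution of $(\lambda_k(L),\lambda_k(f),u^{-\mathrm i\omega_k})$ then converges along the subsequence to the law of $(R_1,R_2,\chi)$, with $\chi$ independent of the pair. Write $v=u^{-\sigma}$. By (8) and (9),
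$$F(\rho,\rho v)=\mathcal J_{\gamma(u)}(\rho)\quad\text{for all }\rho\text{ and almost every }u\in U. \tag{11}$$

Let $B$ be the null set of $x$ for which (7) fails for $b_k=\lambda_k(L)$ or for $b_k=\lambda_k(f)$. By (10), every atom of $\gamma(u)$ lies in $B\cup uB$. Put $B'=\{\beta_lx^\sigma:l\ge1,\ x\in B\}$, which is also a null set. Every positive zero $\rho$ of (11) then satisfies
$$\rho\in B'\quad\text{or}\quad\rho v\in B'. \tag{12}$$

The set $\{(v,\rho)\in(0,\infty)^2:F(\rho,\rho v)=0\}$ is covered by countably many graphs $\rho=\phi(v)$ of real-analytic functions on intervals. Indeed, each zero has finite multiplicity $j$ in $\rho$, because $F(0,0)=1$, and the implicit function theorem applies to the derivative of order $j-1$. There are three kinds of graph.

- Neither $\phi(v)$ nor $v\phi(v)$ is constant. Then (12) holds on the graph only for a null set of $v$.
- $\phi(v)=c$ is constant. Then either $F(c,\cdot)\equiv0$, or the graph contains only countably many zeros.
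- $v\phi(v)=c$ is constant. Then either $F(\cdot,c)\equiv0$, or the graph contains only countably many zeros.

Define the countable sets
$$Z_1=\{c>0:F(c,\cdot)\equiv0\},\qquad Z_2=\{c>0:F(\cdot,c)\equiv0\}.$$
We have shown that, for almost every $u\in U$,
$$\{\beta_lx^\sigma:\ l\ge1,\ x\in\gamma(u)\}=Z_1\cup u^\sigma Z_2. \tag{13}$$

**Part 3: splitting.** Discard the countably many $u$ for which an element of $Z_1$ and an element of $u^\sigma Z_2$ have a ratio of the form $\beta_l/\beta_{l'}$. The union in (13) is then disjoint, and each family $\{\beta_lx^\sigma:l\ge1\}$ lies entirely in one of its two parts.

Hence $\gamma(u)=\pi'+u\pi_f$ for non-negative $\pi'$ and $\pi_f$ such that, by (G2),
$$\mathcal J_{\pi'}(\rho)=\prod_{c\in Z_1}(1-\rho^2/c^2),\qquad\mathcal J_{\pi_f}(\rho)=\prod_{c\in Z_2}(1-\rho^2/c^2).$$
These products do not depend on $u$, so neither do $\pi'$ and $\pi_f$.

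By (11), $F(\rho,\rho v)=\mathcal J_{\pi'}(\rho)\mathcal J_{\pi_f}(\rho v)$ for infinitely many $v$. Comparing homogeneous terms of the Taylor series gives $F(\rho,\rho')=\mathcal J_{\pi'}(\rho)\mathcal J_{\pi_f}(\rho')$. So $\mathcal J_{\pi_f}=F(0,\cdot)$, and $\pi_f$ depends only on $f$.

Finally, put $\Delta=g*\pi_f-f$. We have $D_u\Delta=L-g*\pi'$ for two different values of $u$. Hence $D_r\Delta=\Delta$ for some $r>1$. Iterating and using (5) gives $\Delta=0$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 1(a)

Let $X$ have law $Q\in\mathcal S$, and use the notation of Appendix A.2. By Lemma 1, it suffices to prove that
$$\mathbb P(E)>0\quad\text{implies}\quad Q=P,\qquad\text{where }E=\{H^X\in\mathcal K\}. \tag{14}$$
Assume $\mathbb P(E)>0$. The proof has three parts.

**Part 1: the ergodic part, and ranks $0$ and $1$.** On $E$ we have $\widetilde V+\Sigma=V+g*\gamma$ for some $\gamma\in K$. Apply $rD_r$ and let $r\to\infty$. Lemma 2(c) and (5) give $\widetilde V=V$. So, up to a null set, $E=\{\Sigma\in g*K\}$.

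By Lemma 2(a), for $\mu$-almost every $w$ there are $u>0$ and $\gamma,\gamma'\in K$ with $D_uL^w=g*(\gamma'-\gamma)$. Therefore
$$L^w\in g*\mathcal N\quad\text{for }\mu\text{-almost every }w. \tag{15}$$

If $m=0$, then $g=0$ and $\Sigma=0$, so $Q=P$.

If $m=1$, then $D_ug$ is a multiple of $g$. The factor is monotone and multiplicative in $u$, so $D_ug=u^{-s}g$ for some $s\ge p$. By (15), $L^w=c(w)g$ with $c(w)\ge0$. Thus, given $H^{\widetilde W}$, the field $\widetilde W$ is distributed as $c(\widetilde W)^{1/s}$ times a copy of $W$.

It follows that $\Sigma=g*\Pi$, where $\Pi$ consists of the points $\Gamma_i\,c(\widetilde W^{(i)})^{-1/s}$ with $c(\widetilde W^{(i)})>0$. This is a Poisson process of rate $\kappa=\mathbb Ec(\widetilde W)^{1/s}$. The margins give
$$\kappa\,\mathbb EW_0=\mathbb E\widetilde W_0=1-V(e_0)=\mathbb EW_0.$$
So $\kappa=1$ and $Q=P$.

From now on, $m=\infty$.

**Part 2: the alternative is a cluster model.** The map $\gamma\mapsto H_\gamma$ is continuous on the compact set $K$, and one-to-one by Lemma 4. So for $L\in g*K$, the unique $\gamma[L]\in K$ with $L=g*\gamma[L]$ depends measurably on $L$.

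By Lemma 2(a), for $\mu$-almost every $w$ the set
$$U=\{u:\Sigma+D_uL^w\in g*K\}$$
has positive measure with positive probability. By (15), Lemma 4 applies. It gives a non-negative $\pi_w\in\mathcal N$ with $L^w=g*\pi_w$. It also shows that, for every value of $\Sigma$,
$$\gamma[\Sigma+D_uL^w]\ge u\pi_w\quad\text{for almost every }u\in U. \tag{16}$$

For almost every $u,u'\in U$, the measure $u\pi_w$ is the positive part of $\gamma[\Sigma+D_uL^w]-\gamma[\Sigma+D_{u'}L^w]$. By Fubini's theorem, $w\mapsto\pi_w$ therefore has a measurable version.

Put $\pi_i=\pi_{\widetilde W^{(i)}}$, and define the Poisson cluster process
$$\Pi=\sum_i\Gamma_i\pi_i.$$
Then $\Sigma=g*\Pi$ almost surely.

By Mecke's formula and (16), almost surely on $E$ we have $\gamma[\Sigma]\ge\Gamma_i\pi_i$ for every $i$. The ratios $\Gamma_i/\Gamma_j$, $i\neq j$, have densities and are independent of the marks. So the measures $\Gamma_i\pi_i$ almost surely have disjoint supports, and $\gamma[\Sigma]\ge\Pi$ on $E$. The non-negative measure $\gamma[\Sigma]-\Pi$ satisfies $g*(\gamma[\Sigma]-\Pi)=0$. Since $g\ge0$ and $g\neq0$, it vanishes. We conclude that
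$$\Pi\in\mathcal G\quad\text{almost surely on }E. \tag{17}$$

**Part 3: each cluster has at most one point.** For $k\ge1$, put
$$\ell_k=\int_0^\infty\mathbb P\big(\pi_1(0,1/u]=k\big)\,du.$$
The numbers of clusters that put exactly $k$ points in $(0,x]$ are independent Poisson variables with means $x\ell_k$. We have $\sum_k\ell_k<\infty$, since otherwise $\Pi(0,1]=\infty$ almost surely, contradicting (17).

Let $\xi_j=2^{-j/2}(\Pi(0,2^j]-2^j)$. The clusters with $\Gamma_i>T$ are independent of $\mathcal F_T$. Among them, the number that put $k$ points in $(0,2^j]$ has mean at least $2^j\ell_k-T$. Hence, for every $k_0$,
$$\big|\mathbb E[e^{\mathrm i\xi_j}\mid\mathcal F_T]\big|\le\exp\Big(-\sum_{k\le k_0}(2^j\ell_k-T)\big(1-\cos(k2^{-j/2})\big)\Big).$$
As $j\to\infty$, the right side tends to $\exp(-\frac12\sum_{k\le k_0}k^2\ell_k)$. Since $\mathbb P(E\mid\mathcal F_T)\to\mathbf 1_E$ in $L^1$, we may let $T\to\infty$ and $k_0\to\infty$ to get
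$$\limsup_{j\to\infty}\big|\mathbb E[e^{\mathrm i\xi_j}\mathbf 1_E]\big|\le\mathbb P(E)\exp\Big(-\frac12\sum_kk^2\ell_k\Big).$$
On the other hand, (3), (17) and bounded convergence give
$$\frac1N\sum_{j\le N}\mathbb E[\cos(\xi_j)\mathbf 1_E]\to\mathbb P(E)\,e^{-1/2}.$$
Therefore $\sum_kk^2\ell_k\le1$.

The variable $\Pi(0,x]$ thus has mean $x\sum_kk\ell_k$ and variance at most $x$. So $\Pi(0,x]/x\to\sum_kk\ell_k$ in probability. On $E$ the limit is one, by (3) and (17). We obtain
$$\sum_kk^2\ell_k\le1=\sum_kk\ell_k,$$
which forces $\ell_1=1$ and $\ell_k=0$ for $k\ge2$.

So each $\pi_i$ has at most one point. By the mapping theorem, $\Pi$ is a unit rate Poisson process. Since $L^X=V+g*\Pi$ almost surely, (E1) and (2) give $Q=\mathbb EH^X=\mathbb EH_\Pi=P$. This proves (14). ∎

### B.2 Proof of Theorem 1(b)

Let $\mathcal V$ be the span of the dilates of $g$, so that $\dim\mathcal V=m$. On $\mathcal V$ the dilations form a measurable one-parameter group of matrices. Hence $D_u=\exp(A\log u)$ for a real matrix $A$. Since $D_u\to0$ as $u\to\infty$, the eigenvalues of $A$ have negative real parts.

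**Part 1: $g*\Gamma$ has a density on $\mathcal V$.** Given $(\Gamma_i)_{i>m}$, the vector $(\Gamma_1,\dots,\Gamma_m)$ has a density. The analytic map
$$(u_1,\dots,u_m)\mapsto\sum_{i\le m}D_{u_i}g$$
has partial derivatives $u_i^{-1}AD_{u_i}g$. They are linearly independent for some choice of the $u_i$, because $A$ is invertible and the dilates span $\mathcal V$. By analyticity, the Jacobian is non-zero almost everywhere. So $g*\Gamma$ has a density.

**Part 2: nearby laws.** Let $W'$ be an independent copy of $W$. For $0<\varepsilon<1$, put
$$W^\varepsilon=c_\varepsilon(W\vee\varepsilon W'),$$
where $c_\varepsilon\le1$ is chosen so that $\mathbb EW_0^\varepsilon=\mathbb EW_0$. Then $c_\varepsilon\to1$ as $\varepsilon\downarrow0$.

Let $P^\varepsilon$ be the law of (1) with $W^\varepsilon$ in place of $W$. It satisfies Assumption 1. The log-distribution function of $W^\varepsilon$ is $B_\varepsilon g$, where
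$$B_\varepsilon=D_{1/c_\varepsilon}(I+D_{1/\varepsilon})\to I\quad\text{on }\mathcal V.$$
Both $P$ and $P^\varepsilon$ are mixtures of laws with log-distribution functions $V+f$. The mixing variable $f$ is distributed as $g*\Gamma$ for $P$, and as $B_\varepsilon(g*\Gamma)$ for $P^\varepsilon$. Invertible linear changes of variable act continuously on densities in $L^1$. Part 1 therefore gives $P^\varepsilon\to P$ in total variation.

**Part 3: the nearby laws differ from $P$.** Suppose that $P^\varepsilon=P$ for all small $\varepsilon$. Their ergodic parts coincide. By uniqueness of exponent measures,
$$\int_0^\infty\mathbb P(W^\varepsilon/u\in\cdot)\,du=\int_0^\infty\mathbb P(W/u\in\cdot)\,du.$$
Almost surely, both $W$ and $W^\varepsilon$ have spatial mean $\mathbb EW_0>0$. Restrict the two measures to paths with a larger spatial mean, and rescale each such path to have spatial mean $\mathbb EW_0$. This shows that $W^\varepsilon$ and $W$ have the same law.

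So $B_\varepsilon g=g$. Since $B_\varepsilon$ commutes with the dilations,
$$D_{c_\varepsilon}=I+D_{1/\varepsilon}\quad\text{on }\mathcal V. \tag{18}$$

If $-s$ is an eigenvalue of $A$, then (18) gives $c_\varepsilon^{-s}=1+\varepsilon^s$. Hence $\varepsilon^s\sim-s\log c_\varepsilon$ as $\varepsilon\downarrow0$. For two eigenvalues $-s$ and $-s'$, we get $\varepsilon^{s-s'}\to s/s'$, which is possible only if $s=s'$. So $A$ has a single eigenvalue $-s$, and it is real.

If $A\ne-sI$, choose $f_0\ne0$ and $f_1$ with $(A+s)f_0=0$ and $(A+s)f_1=f_0$. Then $D_uf_1=u^{-s}(f_1+f_0\log u)$, and (18) gives
$$c_\varepsilon^{-s}\log c_\varepsilon=\varepsilon^s\log(1/\varepsilon).$$
The left side is non-positive and the right side is positive, which is impossible.

Hence $A=-sI$ and $m=1$, contrary to assumption. So $P^\varepsilon\ne P$ along some sequence $\varepsilon\downarrow0$. ∎

## Appendix C. Proofs in Sections 4 and 5

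### C.1 Proof of Theorem 2

By Lemma 1, it suffices to show that $Q\in\mathcal P_0$ whenever $E=\{H^X\in\mathcal K\}$ has positive probability under $Q\in\mathcal S$.

Fix $\theta$, $\gamma\in\mathcal G_0$ and $a\in\mathcal A$. Write $g_\theta(a/r)=\zeta(r,\infty)$ for a measure $\zeta$ on $(0,\infty)$. Then, as $r\downarrow0$,
$$rD_r(g_\theta*\gamma)(a)=\int r\gamma(0,y/r)\,\zeta(dy)\to\int y\,\zeta(dy)=\Psi_\theta(a). \tag{19}$$
Indeed, $r\gamma(0,y/r)$ tends to $y$ and is bounded by a constant times $y$. So we can use dominated convergence if $\Psi_\theta(a)$ is finite, and Fatou's lemma otherwise.

On $E$, Lemma 2(b) gives $\widetilde V+\Sigma=V_\theta+g_\theta*\gamma$ for some $(\theta,\gamma)\in\Theta\times K$, which may depend on the realization. Choose subsequences along which the limits in Lemma 2(c) hold almost surely for all rational-valued $a$. By (5) and (19), almost surely on $E$,
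$$V_\theta(a)=\widetilde V(a),\qquad\Psi_\theta(a)=\mathbb E\Sigma(a)\qquad\text{for all rational-valued }a.$$

The functions $V_\theta$ and $\Psi_\theta$ are monotone and homogeneous of degree one, so these values determine them. By Assumption 2(c), $\theta$ equals a non-random $\theta_0$ almost surely on $E$.

With positive probability, $H^X$ is therefore a component of $P_{\theta_0}$ with $\gamma\in K$. By Lemma 3(a), either $P_{\theta_0}$ has rank $0$, or $g_{\theta_0}$ is regular and has infinite rank. Now (14) gives $Q=P_{\theta_0}$. ∎

### C.2 Proof of Proposition 1

(a) Take $W_\theta=0$. Then $\Psi_\theta=0$, and $V_\theta$ determines $P_\theta$.

(b) A stationary Gaussian field with a spectral density is mixing and has non-singular finite-dimensional distributions. This gives Assumption 1(a) and (c). The continuity and moment conditions hold because $\nu$ ranges over a compact subset of $(0,\infty)$.

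Let $\Phi$ be the standard normal distribution function. Put $w_\nu(x)=x^{\nu-1}\mathbf 1(x>0)$ for the extremal-$t$ field, and $w_\nu(x)=e^{\nu x}$ for the geometric Gaussian field. A change of variable and $\mathbb EW_0=1$ give
$$\Psi_\theta(e_0)=\frac{\int-\log\Phi(x)\,w_\nu(x)\,dx}{\int(1-\Phi(x))\,w_\nu(x)\,dx}<\infty.$$
This is the mean of the strictly decreasing function $-\log\Phi/(1-\Phi)$ under the density proportional to $(1-\Phi)w_\nu$. These densities have strictly increasing likelihood ratios in $\nu$. So $\Psi_\theta(e_0)$ is strictly decreasing in $\nu$, and determines it.

For fixed $\nu$ and $h\ne0$, $\Psi_\theta(e_0+e_h)$ is a constant multiple of
$$\int-\log\mathbb P(G_0\le x,\,G_h\le x)\,w_\nu(x)\,dx.$$
This integral is finite. It is strictly decreasing in $\varrho(h)$, because the derivative of a bivariate normal distribution function with respect to the correlation is its density. So $\Psi_\theta$ determines $(\nu,\varrho)$, and hence $\theta$. ∎
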